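\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\PHI}{\mathbf{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}[1]{\lVert #1\rVert_2}
\newcommand{\nf}[1]{\lVert #1\rVert_F}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}^\star}
\newcommand{\Gh}{\hat{\mathcal{G}}}
\newcommand{\HL}{\mathcal{H}_L}
\newcommand{\Ho}{\mathcal{H}_1}

\title{A Short Proof of the Sub-optimality Bound for\\ Data-Driven System Level Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Xue and Matni's bound on the performance lost when a controller is synthesized from noisy trajectories by robust data-driven System Level Synthesis (SLS). We show that the constraints of the synthesis problem can be replaced by penalties weighted by its own optimal value. The noise-free optimal parameter can then be substituted as it stands, and the bound follows from the triangle inequality, with a smaller constant and a weaker smallness condition. Like the original proof, ours uses a bound on the noise energy that is missing from the printed statement. We show by a counterexample that the statement is false without it, and that omitting it costs a factor of $\sqrt n$, where $n$ is the state dimension. The end-to-end sample complexity bound is recovered with no added assumption.
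\end{abstract}

A controller for an unknown linear system can be computed directly from recorded trajectories, since one sufficiently rich noise-free experiment spans all trajectories of a given length \cite{willems}. Real experiments are noisy, and one would like to know how much performance this costs. Xue and Matni \cite{xm} answered this question for finite-horizon Linear Quadratic Gaussian (LQG) control using System Level Synthesis (SLS) \cite{anderson}. Their main result \cite[Theorem 5]{xm} bounds the relative sub-optimality of a robust data-driven controller by a quantity linear in the noise level.

Their proof, which is the only one we know of, follows a pattern from Dean et al.\ \cite{dean} that is also used for output feedback in \cite{boczar,furieri}. The true optimum is not feasible for the robust problem, so it is multiplied by the inverse of a perturbed identity. One then shows that this inverse exists, bounds it, selects a robustness level, verifies the norm constraint at that level, and carries the resulting factors through the cost.

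\textbf{Contributions:} We replace these steps by a single inequality that holds for \emph{every} parameter, feasible or not (Lemma \ref{lem:penalty}). The idea is to cancel the constraint violation linearly, using the robust optimizer itself. Its penalized cost is at most the optimal value, so the optimal value is bounded in terms of itself. We also settle a discrepancy between the statement and the proof in \cite{xm}: the proof uses two bounds on the noise, and the statement lists only one. We prove the full conclusion under the two bounds, and show that the literal statement is false, so that no proof of it can exist.

Several ingredients are borrowed. Clearing the denominator of a ratio at its optimal value is Dinkelbach's device \cite{dinkelbach}, and conditions of a similar additive form appear in robust SLS in \cite{sarma}. The closed-loop identity in Section \ref{sec:robust} comes from \cite{anderson,xm}, and the estimates \eqref{eq:d} and \eqref{eq:F} come from \cite{xm}. We derive each of them below.

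\textbf{Paper structure:} Sections \ref{sec:problem} and \ref{sec:robust} set up the control and synthesis problems. Section \ref{sec:subopt} proves the sub-optimality bound, and Section \ref{sec:complexity} deduces the sample complexity. Section \ref{sec:example} contains the counterexample, on which the proof does not depend, and Section \ref{sec:conclusion} concludes.

\textbf{Notation:} For a signal $s$, the vector $s_{[i,j]}$ stacks $s(i),\dots,s(j)$. Blocks are indexed from $0$, \emph{causal} means block-lower-triangular, and $\mc Z$ is the block-downshift matrix with $L$ block rows. The Hankel matrix $\HL(s)$ has columns $s_{[j,j+L-1]}$ for $j=0,\dots,T-L$, and $\Ho(s)$ is its first block row. A signal is \emph{persistently exciting} (PE) of order $r$ if its Hankel matrix with $r$ block rows has full row rank. We write
\[
\mc M(s):=\begin{bmatrix}\HL(s)&\mc Z\HL(s)&\cdots&\mc Z^{L-1}\HL(s)\end{bmatrix},
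\qquad \mc E(s):=I_L\otimes\Ho(s).
\]
The matrix $\mc M(s)$, denoted $\mc Z_L(I_L\otimes\HL(s))$ in \cite{xm}, is causal with block diagonal $\mc E(s)$. Both are linear in $s$, and they satisfy $\nt{\mc M(s)}\le\sqrt L\,\nt{\HL(s)}$ and $\nt{\mc E(s)}=\nt{\Ho(s)}$.

\section{Problem Statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:lti}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t),w(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,
\end{equation}
and the control horizon is $L$. Let $\mc A=I_L\otimes A$ and $\mc B=I_L\otimes B$. Under a causal feedback $u_{[0,L-1]}=\mc Kx_{[0,L-1]}$, the initial state and the disturbances are mapped to the states and inputs by the \emph{system response}
\begin{equation}\label{eq:response}
\PHI_{\mc K}=\begin{bmatrix}I\\ \mc K\end{bmatrix}\bigl(I-\mc Z(\mc A+\mc B\mc K)\bigr)^{-1}.
\end{equation}
As in \cite{xm}, for weights $Q,R\succeq0$ the LQG cost is measured by
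\[
J(\PHI):=\left\lVert\begin{bmatrix}I_L\otimes Q^{1/2}&\\&I_L\otimes R^{1/2}\end{bmatrix}\PHI\right\rVert_F .
\]
This is a seminorm, and $J(\PHI X)\le J(\PHI)\nt X$. Let $\PHI^\star$ be an optimal system response and $J^\star=J(\PHI^\star)$. We take $Q\ne0$, so that $J^\star>0$ and relative errors are defined.

The pair $(A,B)$ is unknown. The data are the input $u$ and the state $\tilde x$ of an experiment on $t=0,\dots,T-1$, started at $\tilde x(0)=0$ and driven by unobserved noise $w$.\footnote{In \cite{xm} the noise is listed from time $-1$, with $w(-1)=0$, but the identities there require column $j$ of $\HL(w)$ to start at $w(j)$, as it does here. The sample $w(T-1)$ does not affect the data, and our results hold with either indexing.} From now on, $x$ denotes the state that the same input produces from $x(0)=0$ without noise.

\section{Robust Data-Driven System Level Synthesis}\label{sec:robust}

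A \emph{parameter} is a causal matrix $\G$ with $L\times L$ blocks, each of size $(T-L+1)\times n$. Given a noise level $\eps>0$, the synthesis problem \cite[(3.10)]{xm} is
\begin{equation}\label{eq:program}
\underset{\gamma\in[0,1),\ \G}{\text{minimize}}\quad\frac{F(\G)}{1-\gamma}
\qquad\text{subject to}\quad \mc E(\tilde x)\G=I,\quad \sqrt L\,\eps\nt\G\le\gamma,
\end{equation}
where
\[
F(\G):=J\left(\begin{bmatrix}\mc M(\tilde x)\\ \mc M(u)\end{bmatrix}\G\right).
\]
Let $(\Gh,\hat\gamma)$ be an optimal solution and $V$ the optimal value, so that
\begin{equation}\label{eq:V}
V=F(\Gh)+\hat\gamma V.
\end{equation}
Set $\hat\PHI_x=\mc M(\tilde x)\Gh$ and $\hat\PHI_u=\mc M(u)\Gh$, and let $\hat\PHI$ stack the two. Since $\hat\PHI_x$ is causal with identity diagonal blocks, the controller $\hat{\mc K}=\hat\PHI_u\hat\PHI_x^{-1}$ is well defined and causal. Its cost on the true plant is $\hat J:=J(\PHI_{\hat{\mc K}})$.

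Suppose that $\nt{\HL(w)}\le\eps$. Read block by block, the dynamics \eqref{eq:lti} say that
\[
(I-\mc Z\mc A)\mc M(\tilde x)-\mc Z\mc B\,\mc M(u)=\mc E(\tilde x)+\mc Z\mc M(w).
\]
Multiplying on the right by $\Gh$ gives $(I-\mc Z(\mc A+\mc B\hat{\mc K}))\hat\PHI_x=I+\Delta$, where $\Delta=\mc Z\mc M(w)\Gh$ has norm at most $\hat\gamma$. By \eqref{eq:response}, $\PHI_{\hat{\mc K}}=\hat\PHI-\PHI_{\hat{\mc K}}\Delta$. Hence $\hat J\le F(\Gh)+\hat\gamma\hat J$, that is,
\begin{equation}\label{eq:cert}
\hat J\le V.
\end{equation}

\section{Sub-optimality Analysis}\label{sec:subopt}

The bound is expressed through a parameter $\Gs$ that represents the optimal response in the noise-free data:
\begin{equation}\label{eq:star}
\PHI^\star=\begin{bmatrix}\mc M(x)\\ \mc M(u)\end{bmatrix}\Gs,\qquad \mc E(x)\Gs=I.
\end{equation}
Any such parameter will do, and \cite{xm} takes a block-diagonal one of least norm.\footnote{One exists when $(A,B)$ is controllable and $u$ is PE of order $n+L$. In that case every noise-free trajectory of length $L$ equals $(\HL(x)a,\HL(u)a)$ for some vector $a$ \cite{willems}, and each column of $\PHI^\star$ is a downshift of such a trajectory.} Let $\mc O_r$ stack $I,A,\dots,A^{r-1}$, and let $\mc T_r$ be the $r\times r$ block matrix whose $(i,j)$ block is $A^{i-j-1}$ for $i>j$ and zero otherwise. These are $\mc O_r(A)$ and $\mc T_r(I)$ in \cite{xm}. Define
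\[
g:=\nt{\Gs},\qquad \tau:=\nt{\mc T_{T-L+1}},\qquad C:=L\,(1+\nt{\mc O_L})\,\nf{Q^{1/2}}.
\]

\begin{theorem}\label{thm:main}
Assume that $T\ge2L+1$, that $\theta:=g\eps(\sqrt L+\tau)<1$, and that
\begin{align}
\nt{\HL(w)}&\le\eps,\label{eq:n1}\\
\nt{w_{[0,T-L]}}&\le\eps.\label{eq:n2}
\end{align}
Then the controller obtained from any optimal solution of \eqref{eq:program} satisfies
\begin{equation}\label{eq:main}
\frac{\hat J-J^\star}{J^\star}\le\frac{g\eps}{1-\theta}\left(\sqrt L+\tau+\frac{C\tau}{J^\star}\right).
\end{equation}
If \eqref{eq:n2} is dropped, the same holds with $\tau$ replaced by $\sqrt n\,\tau$ in $\theta$ and in \eqref{eq:main}.
\end{theorem}

The smallness condition and the conclusion of \cite[Theorem 5]{xm} are, respectively,
\begin{gather}
\eps\le\min\left\{\frac1{3\sqrt L\,g},\ \frac1{2g\tau}\right\},\label{eq:small}\\
\frac{\hat J-J^\star}{J^\star}\le6g\eps\left(2\sqrt L+\tau+\frac{C\tau}{J^\star}\right).\label{eq:xm}
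\end{gather}
Condition \eqref{eq:small} gives $\theta\le\frac13+\frac12=\frac56$, so \eqref{eq:main} implies \eqref{eq:xm}, even with $\sqrt L$ in place of $2\sqrt L$.

Assumption \eqref{eq:n2} is the one that the statement in \cite{xm} omits. The proof of Lemma 3 there invokes it as an assumed norm bound on the one-column matrix $\mc H_{T-L+1}(w_{[0,T-L]})$, and the proof of Theorem 5 uses it again. Section \ref{sec:example} shows that \eqref{eq:xm} can fail without it.

We will substitute $\Gs$ directly into a penalized form of \eqref{eq:program}. The following lemma allows this.

\begin{lemma}\label{lem:penalty}
Every parameter $\G$ satisfies
\[
V\le F(\G)+V\left(\sqrt L\,\eps\nt\G+\nt{\mc E(\tilde x)\G-I}\right).
\]
\end{lemma}
\begin{proof}
Let $\Psi(\G):=F(\G)+V\sqrt L\,\eps\nt\G$. This is a seminorm with $\Psi(\G X)\le\Psi(\G)\nt X$, and $\Psi(\Gh)\le V$ by \eqref{eq:V}. Moreover, $\Psi(\G')\ge V$ for every parameter $\G'$ with $\mc E(\tilde x)\G'=I$. Indeed, if $\gamma:=\sqrt L\,\eps\nt{\G'}<1$, this is the optimality of $V$, and if $\gamma\ge1$, it is trivial.

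Now let $D:=\mc E(\tilde x)\G-I$. The matrix $\G-\Gh D$ is causal, and $\mc E(\tilde x)(\G-\Gh D)=I$. Therefore
\[
V\le\Psi(\G-\Gh D)\le\Psi(\G)+\Psi(\Gh)\nt D\le\Psi(\G)+V\nt D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The deviation $d=\tilde x-x$ obeys $d(t+1)=Ad(t)+w(t)$ with $d(0)=0$. Thus $d_{[0,T-L]}=\mc T_{T-L+1}w_{[0,T-L]}$ and $\HL(d)=\mc O_L\Ho(d)+\mc T_L\HL(w)$. Since $\mc T_L$ is a submatrix of $\mc T_{T-L+1}$,
\begin{equation}\label{eq:d}
\nt{\Ho(d)}\le\nt{d_{[0,T-L]}}\le\tau\eps,\qquad \nt{\HL(d)}\le(1+\nt{\mc O_L})\tau\eps.
\end{equation}
By \eqref{eq:star}, the residual $\mc E(\tilde x)\Gs-I=\mc E(d)\Gs$ has norm at most $g\tau\eps$, and
\begin{equation}\label{eq:F}
F(\Gs)\le J^\star+\nf{I_L\otimes Q^{1/2}}\,\nt{\mc M(d)}\,g\le J^\star+Cg\tau\eps.
\end{equation}
Lemma \ref{lem:penalty} with $\G=\Gs$ now gives $V\le J^\star+Cg\tau\eps+\theta V$, or equivalently
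\[
(1-\theta)(V-J^\star)\le\theta J^\star+Cg\tau\eps.
\]
Together with \eqref{eq:cert}, this is \eqref{eq:main}. Without \eqref{eq:n2} we still have $\nt{w_{[0,T-L]}}=\nf{\Ho(w)}\le\sqrt n\,\eps$, so \eqref{eq:d} and all later steps hold with $\sqrt n\,\tau$ in place of $\tau$.
\end{proof}

\begin{remark}\label{rem:exist}
The assumptions also guarantee that an optimal solution exists. By \eqref{eq:star} and \eqref{eq:d}, the $n$-th singular value of $\Ho(\tilde x)$ is at least $1/g-\tau\eps>\sqrt L\,\eps$. Whenever it exceeds $\sqrt L\,\eps$, the parameter $I_L\otimes\Ho(\tilde x)^\dagger$ is feasible for some $\gamma<1$. The minimum is then attained, because feasible parameters are bounded and satisfy $F\ge\nf{Q^{1/2}}>0$, which keeps $\gamma$ away from $1$ along a minimizing sequence.
\end{remark}

\subsection{Sample Complexity}\label{sec:complexity}

Following \cite{xm}, replay a fixed input $u$ in $N$ independent experiments with i.i.d.\ $\mc N(0,\sigma^2I)$ noise, and average the states. The average is a trajectory of \eqref{eq:lti} whose noise $\bar w$ is i.i.d.\ $\mc N(0,\sigma^2I/N)$. One event controls both \eqref{eq:n1} and \eqref{eq:n2}, so \cite[Corollary 1]{xm} holds exactly as printed.

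\begin{corollary}
Let $\delta\in(0,1)$, and pose \eqref{eq:program} for the averaged data with $\eps^2=2\sigma^2nT\log(2nT/\delta)/N$. If $T\ge2L+1$ and
\[
N\ge2\sigma^2nT\log(2nT/\delta)\max\{9Lg^2,\ 4g^2\tau^2\},
\]
then with probability at least $1-\delta$ an optimal solution exists and \eqref{eq:xm} holds.
\end{corollary}
\begin{proof}
The condition on $N$ is \eqref{eq:small}. For the noise bounds we use the standard circulant embedding (see, e.g., \cite{adhikari}). Both $\HL(\bar w)$ and $\bar w_{[0,T-L]}$ are submatrices of $[\bar w((i+j)\bmod T)]_{i,j=0}^{T-1}$. Up to a permutation of columns this matrix is block circulant, so its norm is $\max_\ell\nt{f_\ell}$, where $f_\ell=\sum_{t=0}^{T-1}\bar w(t)e^{-2\pi\mathrm i\ell t/T}$ for $0\le\ell<T$. Each of the $nT$ entries of these vectors is a centered real or circular complex Gaussian of variance $T\sigma^2/N$. Its modulus exceeds $\eps/\sqrt n$ with probability at most $2e^{-N\eps^2/(2\sigma^2nT)}=\delta/(nT)$. A union bound gives \eqref{eq:n1} and \eqref{eq:n2}, and Theorem \ref{thm:main} and Remark \ref{rem:exist} apply.
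\end{proof}

\section{A Counterexample}\label{sec:example}

We now show that \eqref{eq:n2} cannot be omitted. Noise that enters along a new direction at each step has a small Hankel matrix, yet the dynamics can collect all of it in one coordinate.

\begin{proposition}\label{prop:example}
Let $L\ge1$ and $n=2p$, where $p\ge1024L$ is an integer. There are a controllable system with $n$ states, weights $Q,R\succ0$, and data with $T\ge2L+1$ and $(u,w)$ PE of order $n+L$, with the following property. For $\eps=2\sqrt L$ and a least-norm block-diagonal $\Gs$, conditions \eqref{eq:n1} and \eqref{eq:small} hold and \eqref{eq:program} has an optimal solution, but \eqref{eq:xm} fails.
\end{proposition}
\begin{proof}
\emph{The system.} Let $h=p2^p$, and let $c_i=2^{\max\{i-p,0\}}$ for $1\le i\le n$. In the standard basis $e_1,\dots,e_n$, set
\[
Ae_i=\frac{c_{i+1}}{c_i}e_{i+1}\ \ (i<n),\quad Ae_n=0,\quad B=\begin{bmatrix}I_n&0\end{bmatrix},\quad Q=I_n,\quad R=\begin{bmatrix}I_n&\\&\rho^2\end{bmatrix}.
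\]
Write $u=(v,z)$, where the scalar input $z$ does not affect the state. If the rows and columns of $\mc T_{T-L+1}$ are grouped by state coordinate, its $(i,j)$ block is either zero or $c_i/c_j$ times a power of a shift. Hence, for every $T$,
\begin{equation}\label{eq:tau}
\tau^2\le\sum_ic_i^2\sum_jc_j^{-2}\le(2\cdot4^p)(2p)=4h^2/p.
\end{equation}
By the principle of optimality, block column $k$ of $\PHI^\star$ maps $\xi\in\mathbb R^n$ to the cheapest noise-free trajectory from $\xi$ over the remaining $L-k$ steps. This trajectory has $z=0$, so $\PHI^\star$ and $J^\star$ do not depend on $\rho$. Since $\nt A=2$, comparison with the single input $v=-A\xi$ shows that each block column of $\PHI^\star$ has norm at most $\sqrt5$.

\emph{The data.} Let $w(t)=e_{t+1}$ for $0\le t<p$, and $w(t)=0$ otherwise. The columns of $\HL(w)$ are orthogonal, so $\nt{\HL(w)}\le\sqrt L<\eps$. The deviation is $d(t)=\min\{t,p\}c_te_t$ for $1\le t\le n$, and zero otherwise. Its last coordinate $d_n$ is a single pulse of height $h$ at time $n$, so $S:=\HL(d_n)$ satisfies $SS^\top=h^2I$.

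Let $v(t)=0$ for $t<n+L$. After that, use windows of length $L+1$ in which the first input steers $x$ to a chosen state and the other $L$ inputs are chosen freely. For $T$ large, we can thus make $h$ times each standard basis vector of $\mathbb R^{n+nL}$ appear as a column of $\left[\begin{smallmatrix}\Ho(x)\\ \HL(v)\end{smallmatrix}\right]$. Finally, set $z=\tilde x_n=x_n+d_n$.

Call the Hankel columns $0,\dots,n$ \emph{early} and the others \emph{late}. The matrices $\HL(x)$ and $\HL(v)$ vanish on early columns, and $\HL(d)$ vanishes on late ones. It follows that $\left[\begin{smallmatrix}\Ho(x)\\ \HL(u)\end{smallmatrix}\right]$ has full row rank, and that the $n$-th singular value of $\Ho(\tilde x)$ is at least $h>\sqrt L\,\eps$.

\emph{The optimal parameter.} For $0\le k<L$, the chosen columns give a matrix $P_k$, supported on late indices and of norm at most $\sqrt5/h$, such that $\Ho(x)P_k=I$ and $\HL(v)P_k$ is the optimal $v$-input over $L-k$ steps, padded with zeros. The first $L-k$ block rows of $\HL(x)P_k$ are then the optimal states. Let $Y_k$ be $\HL(x_n)P_k$ with its last $k$ rows set to zero, so that $\nt{Y_k}\le\sqrt5$, and put
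\[
G_k=P_k-h^{-2}S^\top Y_k.
\]
The correction is supported on early indices. It therefore leaves the $x$ and $v$ trajectories unchanged, and $\nt{G_k}\le\sqrt{10}/h<4/h$. Also, $\HL(z)G_k=\HL(x_n)P_k-Y_k$ vanishes in its first $L-k$ rows. Thus $\mathrm{blkdiag}(G_0,\dots,G_{L-1})$ satisfies \eqref{eq:star}.

\emph{Excitation.} For $T$ large, the signals that are not PE of order $n+L$ form a proper algebraic set. An arbitrarily small perturbation therefore makes $(u,w)$ PE. By the full row rank noted above, we can adjust each $G_k$ slightly so that $\Ho(x)G_k$ and $\HL(u)G_k$ are unchanged, which preserves \eqref{eq:star}. For a small enough perturbation, \eqref{eq:n1} still holds, the $n$-th singular value of $\Ho(\tilde x)$ still exceeds $\sqrt L\,\eps$, and
\[
g<4/h,\qquad \nt{\Ho(z-\tilde x_n)}\le1.
\]
An optimal solution exists by Remark \ref{rem:exist}. Condition \eqref{eq:small} holds because, by \eqref{eq:tau},
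\begin{equation}\label{eq:check}
3\sqrt L\,g\eps\le24L/h\le1,\qquad 2g\tau\eps\le32\sqrt{L/p}\le1.
\end{equation}

\emph{The cost.} Feasibility forces $\nt\Gh<1/(2L)\le1/2$. On the true plant, $\hat{\mc K}$ maps the initial state to the first input by the gain $\Ho(u)\Gh(0,0)$, where $\Gh(0,0)$ is the top left block of $\Gh$. The last row of this gain is
\[
\Ho(z)\Gh(0,0)=e_n^\top+\Ho(z-\tilde x_n)\Gh(0,0),
\]
which has norm at least $1/2$. Hence $\hat J\ge\rho/2$. Neither $J^\star$ nor the right-hand side of \eqref{eq:xm} depends on $\rho$, so \eqref{eq:xm} fails for large $\rho$.
\end{proof}

By \eqref{eq:check}, these examples have $g\tau\eps=O(\sqrt{L/n})$, while $\hat J$ can be made arbitrarily large. For fixed $L$, the factor $\sqrt n$ in the last sentence of Theorem \ref{thm:main} therefore cannot be replaced by one that is $o(\sqrt n)$.

\section{Conclusion \& Discussion}\label{sec:conclusion}

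The sub-optimality bound for robust data-driven SLS reduces to the inequalities $\hat J\le V\le J^\star+Cg\tau\eps+\theta V$. The energy bound used in the original proof cannot be dropped from the deterministic theorem, but it costs nothing under Gaussian trajectory averaging.

Lemma \ref{lem:penalty} uses only that $F$ is a seminorm with $F(\G X)\le F(\G)\nt X$, and that $\G-\Gh D$ is again a parameter. It therefore applies unchanged to a spectral-norm cost, and to the block-diagonal restriction of \eqref{eq:program} used in the experiments of \cite{xm}. We do not know whether a similar linear correction shortens the output-feedback analyses of \cite{boczar,furieri}, where the constraints act on both sides of the response.

\end{document}
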